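# UNSEEN DIRECTIONS: AN ELEMENTARY PROOF OF THE PRICE OF INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery is needed to show that exact fitting costs a logarithm? Anonymous (2027) proved that noiseless linear regression with $n$ examples in dimension $d$ has minimax risk $\Theta(1/n)$, and that requiring interpolation raises it to $\Theta(\min\{\log(1+n),\,1+\log d\}/n)$. We give a short, self-contained proof of the full theorem, with constants $1/128$ and $1/2$ for all $n,d\ge1$. For the upper bound, we follow the subspace left unconstrained as examples arrive. The scalar Jensen inequality then replaces matrix concentration. For the lower bound, we place the features on a regular simplex, so that a union bound and a two-point comparison suffice. The same arguments give the minimax dimension–trace law for realizable quadratics.

## 1 INTRODUCTION

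Noiseless labels can always be fitted exactly, but a learner that insists on doing so may lose accuracy. The main theorem of Anonymous (2027, Theorem 3.1), hereafter *the source paper*, determines this loss for linear regression with bounded features and target. It is a factor of order $\log(1+\min\{n,d\})$. The result refutes a conjecture of Zhang et al. (2025) on long training with gradient descent (GD) and stochastic gradient descent (SGD). Its proof, the only one we know, uses two separate matrix concentration arguments, a posterior and second-moment calculation, and a leave-one-out analysis of ridge regression. We show that none of these is needed.

**Does the upper bound need matrix concentration?** The source paper compares empirical and population covariance in every direction. It obtains the $\log d$ bound from the matrix Bernstein inequality. It obtains the $\log n$ bound from random spectral rounding, a ghost sample, symmetrization, and a consequence of Lieb's concavity theorem. However, the error of the minimum-norm interpolator is orthogonal to every observed feature, so only that subspace matters. Each new example shrinks it, and one inequality for this step gives both logarithms.

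**Can the hard instance enforce its own constraint?** The source paper hides the target among coordinate vectors. An extra feature, once observed, forces the coordinates of an interpolator to sum to one. We use the vertices of a regular simplex instead. They sum to zero, so the corresponding constraint holds for every predictor on every sample.

The contributions are:

1. **One inequality for both upper rates (Proposition 3.2).** A trace supermartingale bounds the risk of minimum-norm interpolation by $\log(1+\min\{n,d\})/(2n)$. Its one-step inequality is an i.i.d. counterpart of a lemma of Epperly (2026), and we prove it from scratch.
2. **One construction for both lower rates (Proposition 3.3).** The simplex covers every $n$ and $d$. Its one-dimensional case is the lower bound for unrestricted estimators.
3. **Extension to quadratics (§3.2).** With minor changes, the two arguments give the minimax rates under a population trace budget.

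The rates are due to the source paper. What is new is the proof, whose only tools are the spectral theorem and elementary probability.

## 2 REGRESSION SETUP AND GRADIENT METHODS

We use the model of the source paper. Norms are Euclidean or operator norms, $\preceq$ is the positive semidefinite order, and logarithms are natural.

**Observations and risk.** An instance $D$ consists of a target $w^*\in\mathbb R^d$ with $\|w^*\|\le1$ and a law for a feature $x\in\mathbb R^d$ with $\|x\|\le1$. The sample $S=((x_i,y_i))_{i=1}^n$ has i.i.d. features and labels $y_i=x_i^\top w^*$. Put $H=\mathbb E[xx^\top]$, so that $0\preceq H\preceq I$ and $\operatorname{tr}H\le1$. The population risk is
$$F(w)=\tfrac12\mathbb E(x^\top w-y)^2=\tfrac12(w-w^*)^\top H(w-w^*).$$

**Estimators.** An estimator $\widehat w\in\mathbb R^d$ is a measurable function of $S$ and independent randomness, and its norm may be arbitrary. It *interpolates* if $x_i^\top\widehat w=y_i$ for all $i$, almost surely on every instance. Let $\mathcal R_{\rm free}(n,d)=\inf_{\widehat w}\sup_D\mathbb EF(\widehat w)$. Let $\mathcal R_{\rm int}(n,d)$ be the same infimum restricted to interpolating estimators.

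**Unseen directions.** For $0\le t\le n$, let $P_t$ be the orthogonal projector onto $V_t=\{x_1,\dots,x_t\}^\perp$, with $P_0=I$. Set
$$B_t=P_tHP_t .$$
The vectors fitting the sample form the affine space $w^*+V_n$. The one of minimum norm is $w_\infty=w^*-P_nw^*$, and therefore
$$F(w_\infty)=\tfrac12\,w^{*\top}B_nw^*\le\tfrac12\|B_n\|.\tag{2.1}$$

**Gradient methods.** Both methods start at $w_1=0$ and use a fixed step $\eta\in(0,1]$. The source paper takes $\eta=1/4$. SGD draws a fresh uniform index $i\in\{1,\dots,n\}$ at each step and sets $w_{t+1}=w_t-\eta(x_i^\top w_t-y_i)x_i$. GD averages this update over $i$. The prefix average is $\bar w_T=T^{-1}\sum_{t=1}^Tw_t$.

## 3 THE PRICE OF INTERPOLATION BY ELEMENTARY MEANS

We state the theorem and the two propositions behind it, then turn to general quadratics.

### 3.1 Noiseless regression: the gap with explicit constants

**Theorem 3.1 (Price of interpolation).** *Let $n,d\ge1$ be integers and put $k=\min\{n,d\}$.*

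*(i) Minimax risks.*
$$\frac1{128n}\le\mathcal R_{\rm free}(n,d)\le\frac1{2n},\qquad \frac{\log(1+k)}{128n}\le\mathcal R_{\rm int}(n,d)\le\frac{\log(1+k)}{2n}.\tag{3.1}$$

*(ii) Unit-norm features. If $d\ge2$, all four bounds hold for the subclass with $\|x\|=1$, in which every sample Hessian $xx^\top$ has rank one.*

*(iii) Attainment. On every instance, $\mathbb EF(w_\infty)\le\log(1+k)/(2n)$. The iterates and prefix averages of GD and SGD converge to $w_\infty$ almost surely, and their expected risks converge to $\mathbb EF(w_\infty)$.*

This contains every assertion of the source paper's Theorem 3.1. Since $1+d\le ed\le(1+d)^2$, the quantity $\min\{\log(1+n),1+\log d\}$ lies between $\log(1+k)$ and $2\log(1+k)$. If $d=\lceil n^c\rceil$ with $c>0$ and $n\ge2$, then $d\ge2$ and $\log(1+k)\ge\min\{c,1\}\log n$. So the logarithmic gap holds in every polynomial dimension with unit-norm features.

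**Proposition 3.2 (Curvature of the unseen directions).** *On every instance,*
$$\mathbb E\,e^{n\|B_n\|}\le1+\min\{d,\ n\operatorname{tr}H\}.\tag{3.2}$$

*Remark 3.1* (**Why a coupon-collector calculation works for matrices**). Suppose that $x$ is the $i$-th coordinate vector with probability $p_i$. Give each coordinate unseen at time $t$ the weight $e^{tp_i}$. The total weight has expectation $\sum_i(1-p_i)^te^{tp_i}\le d$, so a coordinate with large $p_i$ rarely stays unseen. For a general feature law, the eigenvalues of $B_t$ on $V_t$ take the role of the $p_i$. The eigenvectors now change with each example, but Jensen's inequality shows that rediagonalizing can only lower the total weight. Starting with weights $p_i$ instead of $1$ replaces $d$ by $\operatorname{tr}H$. Appendix A gives the proof.

**Proposition 3.3 (Simplex lower bound).** *Let $m$ be an integer with $1\le m\le d$ and $m^2\le n$. There are $m+1$ instances such that every estimator that interpolates on all of them has, on at least one,*
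$$\mathbb EF(\widehat w)\ge\frac{\log(2m)}{64n}.\tag{3.3}$$
*If $m=1$, this holds for every estimator. If $m<d$, all features have unit norm.*

*Remark 3.2* (**Why interpolation concentrates the error**). Label all $m+1$ vertices of a regular simplex by $-1/m$. A linear predictor can fit any $m$ of these labels, but its residuals always sum to $1+1/m$. Each instance omits one vertex from its population. If the sample misses exactly one more, an interpolator must put the whole residual on two vertices, without knowing which of them is penalized. An unrestricted learner may spread the residual over all the vertices. Appendix B gives the proof.

### 3.2 Does the argument need rank-one samples?

In the quadratic model of the source paper, each observation is a whole function $f(w;z)=\frac12(w-w^*)^\top H_z(w-w^*)$ with $0\preceq H_z\preceq I$. Here $\|w^*\|\le1$, $H=\mathbb EH_z$, and interpolation means that every observed loss is zero. Write $\mathcal R_{\rm int}(n,d;\tau)$ and $\mathcal R_{\rm free}(n,d;\tau)$ for the minimax risks under the budget $\operatorname{tr}H\le\tau$.

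**Corollary 3.4 (Dimension–trace law).** *For all $n,d\ge1$ and $0<\tau\le d$, with universal constants,*
$$\mathcal R_{\rm int}(n,d;\tau)=\Theta\Big(\min\Big\{1,\frac{\log(1+\min\{d,n\tau\})}n\Big\}\Big),\qquad\mathcal R_{\rm free}(n,d;\tau)=\Theta\big(\min\{\tau,1/n\}\big).$$
*The common limit of GD and SGD attains the first rate.*

This recovers parts (i) and (ii) of the source paper's Theorem 3.2.

## 4 RELATED WORK

We compare with the original proof, then credit the ideas on which ours rests.

**The original proof.** The table lists the ingredients of each bound. Numbers in the middle column refer to Anonymous (2027).

| Bound | Source paper | This paper |
|---|---|---|
| Interpolating upper bound, $\log d$ | Rescaling and matrix Bernstein (Lemma C.11) | Inequality (A.3) |
| Interpolating upper bound, $\log n$ | Spectral rounding, ghost sample, random signs, matrix Laplace bound (Theorem D.1) | The same inequality |
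| Interpolating lower bound | Posterior, second moment, observation of a shared feature, separate case for $n<16$ or $d\le2$ (Appendix L.4) | Union bound and two-point comparison on a simplex |
| Unrestricted lower bound | A second construction (Eq. (L.8)) | The same simplex with $m=1$ |
| Unrestricted upper bound | Leave-one-out ridge analysis (Proposition K.1) | A classical telescoping sum |

The two matrix inequalities imported there rest on Lieb's theorem (Tropp, 2012). They give a covariance comparison in all directions, which the source paper also uses at finite training times. We neither need nor prove that comparison.

**Random projections and trace inequalities.** The quantity $\|B_n\|$ is the operator-norm error of a Nyström approximation. For uniform sampling, such errors have been bounded through matrix concentration (Gittens, 2011; Bach, 2013; Rudi et al., 2015). The closest technique to ours is in Epperly (2026, Lemma 4.2), extended to operators by Fang et al. (2026, Lemma 3.3). They use Jensen's trace inequality to control a convex function $g$ of the residual, with $g(0)=0$, over one step of randomly pivoted Cholesky. They apply it to ramp functions and their powers.

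Inequality (A.3) is the counterpart of their lemma for i.i.d. rather than adaptive sampling. Taking the trace only over $V_t$ admits $g(0)>0$, which yields the dimension bound. Time-dependent exponentials then solve the recursion immediately. The convexity step (A.2) is Peierls' inequality (see Carlen, 2010).

**Lower bounds for restricted learners.** Coupon-collector arguments give logarithmic penalties for consistent and proper learners (Auer & Ortner, 2007; Bousquet et al., 2020; Høgsgaard et al., 2026). Our labeled simplex is a regression analogue of the hollow stars of Bousquet et al. The hidden index, and the calibration that leaves a constant number of features unseen, come from the source paper. Our instance is essentially theirs, restricted to the hyperplane defined by their shared feature and then centered.

**Gradient methods.** The unrestricted upper bound is the known loss bound for the Widrow–Hoff rule (Cesa-Bianchi et al., 1993), followed by the standard online-to-batch conversion. The convergence of GD and SGD on a consistent linear system is also classical. Both proofs are included.

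## 5 DISCUSSION AND CONCLUSION

Both sides of the interpolation rate are coupon-collector estimates. Convexity carries the upper estimate from coordinate features to arbitrary bounded features, and the simplex turns one missed feature into error for every interpolator. We have not revisited the source paper's results on finite training times or certification. The sharp leading constant in (3.1) is not determined here.

## APPENDIX

**Proof guide.** Appendices A and B prove the two propositions, and Appendix C deduces Theorem 3.1. Appendix D treats quadratics and is not needed for the theorem. No proof relies on a cited result.

## A A SUPERMARTINGALE FOR THE UNSEEN DIRECTIONS

*Proof of Proposition 3.2.* Write $\mathbb E_t$ for expectation given $x_1,\dots,x_t$.

**One new example.** The difference $P_t-P_{t+1}$ is the projector onto the span of $P_tx_{t+1}$. This vector has norm at most one, so
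$$P_t-P_{t+1}\succeq P_tx_{t+1}x_{t+1}^\top P_t,\qquad\text{and hence}\qquad\mathbb E_tP_{t+1}\preceq P_t-B_t=P_t(I-B_t).\tag{A.1}$$

Let $g:[0,1]\to[0,\infty)$ be convex. Choose an orthonormal basis $(u_i)$ of $V_{t+1}$ consisting of eigenvectors of $B_{t+1}$. Since $u_i\in V_{t+1}\subseteq V_t$, its eigenvalue is $u_i^\top Hu_i=u_i^\top B_tu_i$. This number is an average of the eigenvalues of $B_t$, weighted by the squared coordinates of $u_i$ in an eigenbasis of $B_t$. The scalar Jensen inequality gives
$$\operatorname{tr}[P_{t+1}g(B_{t+1})]=\sum_ig(u_i^\top B_tu_i)\le\sum_iu_i^\top g(B_t)u_i=\operatorname{tr}[P_{t+1}g(B_t)].\tag{A.2}$$
The matrix $g(B_t)$ is positive semidefinite and is determined by $x_1,\dots,x_t$. Thus (A.1) yields
$$\mathbb E_t\operatorname{tr}[P_{t+1}g(B_{t+1})]\le\operatorname{tr}[P_t(I-B_t)g(B_t)].\tag{A.3}$$

**Two test functions.** The right side of (A.3) is the sum of $(1-a)g(a)$ over the eigenvalues $a$ of $B_t$ on $V_t$. Take $g(a)=e^{(t+1)a}$ and then $g(a)=ae^{(t+1)a}$. Both are nonnegative and convex on $[0,1]$. Since $(1-a)e^a\le1$, the processes $\operatorname{tr}[P_te^{tB_t}]$ and $\operatorname{tr}[B_te^{tB_t}]$ are supermartingales. Comparing times $n$ and $0$ gives
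$$\mathbb E\operatorname{tr}[P_ne^{nB_n}]\le d,\qquad\mathbb E\operatorname{tr}[B_ne^{nB_n}]\le\operatorname{tr}H.$$
Put $\lambda=\|B_n\|$. Either $\lambda=0$, or $\lambda$ is an eigenvalue of $B_n$ on $V_n$. In both cases,
$$e^{n\lambda}-1\le\operatorname{tr}[P_ne^{nB_n}],\qquad e^{n\lambda}-1\le n\lambda e^{n\lambda}\le n\operatorname{tr}[B_ne^{nB_n}].$$
Taking expectations proves (3.2). ∎

## B TWO UNSEEN VERTICES OF A SIMPLEX

*Proof of Proposition 3.3.*

**Construction.** Center and normalize the standard basis of $\mathbb R^{m+1}$, and identify the span of the result with $\mathbb R^m\subseteq\mathbb R^d$. This gives unit vectors $v_0,\dots,v_m$ with
$$\sum_iv_i=0,\qquad v_i^\top v_j=-1/m\quad(i\ne j).$$
Put $s=\log(2m)/n$ and $p=1-e^{-s}$, so that $(1-p)^n=1/(2m)$. Since $\log(2m)\le m$ and $m^2\le n$, we have $s\le1/m$. Hence $s/2\le p\le1/m$.

Instance $D_j$ has target $v_j$. Its feature equals $v_i$ with probability $p$ for each $i\ne j$. With the remaining probability $1-mp$, the feature is a fixed vector orthogonal to $\mathbb R^m$. We take this vector to have unit norm if $m<d$, and to be zero otherwise. On every instance, an observed vertex has label $-1/m$ and the extra vector has label $0$. Write $F_j,\mathbb P_j,\mathbb E_j$ for risk, probability and expectation under $D_j$.

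The residuals $r_i(w)=v_i^\top w+1/m$ satisfy, for every $w\in\mathbb R^d$,
$$\sum_{i=0}^mr_i(w)=1+\frac1m,\qquad F_j(w)\ge\frac p2\sum_{i\ne j}r_i(w)^2.\tag{B.1}$$

**Exactly two vertices are often unseen.** For $i\ne j$, let $E_{ij}$ be the event that the vertices absent from the sample are exactly $v_i$ and $v_j$. Under $D_j$, the vertex $v_i$ is absent with probability $1/(2m)$. Given this, the draws remain independent, and each of the other $m-1$ available vertices has probability $p/(1-p)\ge p$ per draw. Each is therefore absent with conditional probability at most $1/(2m)$. By a union bound,
$$\mathbb P_j(E_{ij})\ge\frac1{2m}\Big(1-\frac{m-1}{2m}\Big)\ge\frac1{4m}.\tag{B.2}$$

**Two-point comparison.** On $E_{ij}$, an interpolator has zero residual at every vertex other than $v_i$ and $v_j$. By (B.1), $r_i(\widehat w)+r_j(\widehat w)\ge1$, and so
$$F_i(\widehat w)+F_j(\widehat w)\ge\frac p2\big(r_j(\widehat w)^2+r_i(\widehat w)^2\big)\ge\frac p4.\tag{B.3}$$
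If $m=1$ there are no other vertices, and (B.3) holds for every estimator.

Each sample in $E_{ij}$ has the same probability under $D_i$ as under $D_j$. Given the sample, the law of $\widehat w$ does not depend on the instance. Since the events for different pairs $\{i,j\}$ are disjoint,
$$\sum_{j=0}^m\mathbb E_jF_j(\widehat w)\ge\sum_{i<j}\mathbb E_j\big[(F_i(\widehat w)+F_j(\widehat w))\mathbf 1_{E_{ij}}\big]\ge\binom{m+1}2\cdot\frac p4\cdot\frac1{4m}=(m+1)\frac p{32}.\tag{B.4}$$
Some $j$ therefore has $\mathbb E_jF_j(\widehat w)\ge p/32\ge s/64$, which is (3.3). ∎

## C PROOF OF THEOREM 3.1

**Lower bounds.** Proposition 3.3 with $m=1$ gives $\mathcal R_{\rm free}\ge(\log2)/(64n)\ge1/(128n)$. With $m=\lfloor\sqrt k\rfloor$ we have $(2m)^2\ge(m+1)^2\ge1+k$, so it gives $\mathcal R_{\rm int}\ge\log(1+k)/(128n)$. If $d\ge2$, both choices satisfy $m<d$, and the features have unit norm. The upper bounds below hold on every instance, so (ii) follows together with (i).

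**Interpolating upper bound.** By (2.1), Jensen's inequality, Proposition 3.2 and $\operatorname{tr}H\le1$,
$$\mathbb EF(w_\infty)\le\tfrac12\mathbb E\|B_n\|\le\frac1{2n}\log\mathbb Ee^{n\|B_n\|}\le\frac{\log(1+k)}{2n}.$$

**A telescoping sum.** The two remaining claims use one observation. Let $A_1,A_2,\dots$ be independent matrices with $0\preceq A_t\preceq I$ and common mean $A$. Let $\delta_{t+1}=(I-\eta A_t)\delta_t$, where $\delta_1$ is fixed and $0<\eta\le1$. Since $(I-\eta A_t)^2\preceq I-\eta A_t$, we have $\|\delta_{t+1}\|^2\le\|\delta_t\|^2-\eta\,\delta_t^\top A_t\delta_t$. As $A_t$ is independent of $\delta_t$, summing gives
$$\eta\,\mathbb E\sum_t\delta_t^\top A\delta_t\le\|\delta_1\|^2.\tag{C.1}$$

**Unrestricted upper bound.** Make one pass through the sample, with $\theta_1=0$ and $\theta_{t+1}=\theta_t-(x_t^\top\theta_t-y_t)x_t$. Apply (C.1) with $\delta_t=\theta_t-w^*$, $A_t=x_tx_t^\top$ and $\eta=1$. It gives $\sum_{t=1}^n\mathbb EF(\theta_t)\le1/2$. By convexity, the estimator $n^{-1}\sum_{t=1}^n\theta_t$ has expected risk at most $1/(2n)$.

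**Convergence of GD and SGD.** Fix $S$, and put $H_S=n^{-1}\sum_ix_ix_i^\top$ and $\delta_t=w_t-w_\infty$. Because $w_\infty$ interpolates, $\delta_{t+1}=(I-\eta A_t)\delta_t$. Here $A_t=H_S$ for GD, and $A_t=x_ix_i^\top$ with a fresh uniform $i$ for SGD. By (C.1), $\sum_t\delta_t^\top H_S\delta_t$ is almost surely finite.

Every $\delta_t$ lies in the span of the features, on which $H_S$ is positive definite. Hence $w_t\to w_\infty$ almost surely, and then also $\bar w_T\to w_\infty$. Since $\|\delta_t\|\le\|\delta_1\|\le1$ for every sample, bounded convergence gives convergence of the expected risks. ∎

## D GENERAL QUADRATIC OBSERVATIONS

*Proof of Corollary 3.4.* Put $\kappa=\min\{d,n\tau\}$ and $\psi=\min\{1,\log(1+\kappa)/n\}$.

**Upper bounds.** Take $V_t=\bigcap_{i\le t}\ker H_{z_i}$. The matrix $P_tH_{z_{t+1}}P_t$ lies between $0$ and $I$, and it vanishes on both $V_t^\perp$ and $V_{t+1}$. It is therefore at most $P_t-P_{t+1}$. This gives the conclusion of (A.1), which was the only use of the features in Appendix A. Thus (2.1) and (3.2) still hold. Together with $\|B_n\|\le1$, they give $\mathbb EF(w_\infty)\le\psi/2$.

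Both applications of (C.1) carry over with $H_{z_i}$ in place of $x_ix_i^\top$ and $V_n^\perp$ in place of the span of the features. So GD and SGD converge to $w_\infty$, and $\mathcal R_{\rm free}\le1/(2n)$. A deterministic start with $\|w_1-w^*\|\le1$ reduces to $w_1=0$ by translation. The zero estimator gives $\mathcal R_{\rm free}\le\tau/2$.

**Lower bounds.** Modify $D_j$ as follows. Form a set $z$ by including each $i\ne j$ independently with probability $p$, and reveal the loss $\frac14\sum_{i\in z}r_i(w)^2$. The Gram matrix of the simplex is $(1+1/m)I-\mathbf 1\mathbf 1^\top/m\preceq2I$. Hence $H_z=\frac12\sum_{i\in z}v_iv_i^\top\preceq I$, and $\operatorname{tr}H=mp/2$. Call a vertex absent if its index lies in none of the $n$ sets. Samples in $E_{ij}$ again have equal probabilities under $D_i$ and $D_j$, and (B.3) holds with both lower bounds halved.

First take $m=1$ and $p=\frac12\min\{\tau,1/n\}$. Then $E_{01}$ has probability $(1-p)^n\ge1/2$. As in (B.4), every estimator has risk at least $p/32$ on one of the two instances. This proves the unrestricted lower bound. It also proves the interpolating one when $n\tau<1$, because then $\psi\le\tau=2p$.

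If $n\tau\ge1$, take $m=\lfloor\sqrt\kappa\rfloor$ and $p=1-(2m)^{-1/n}$. Then $mp\le m^2/n\le\tau$, so the instances are admissible. The available vertices are absent independently, each with probability $1/(2m)$, so (B.2) holds. As in (B.4), every interpolator has risk at least $p/64$ on some instance. Finally, $1+\kappa\le1+(m+1)^2\le(2m)^3$, and hence $p\ge\frac12\min\{1,\log(2m)/n\}\ge\psi/6$. ∎
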